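# EXPONENTIALLY LONG SOLUTION PATHS IN SALIENCY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LEG-TV saliency estimator solves a linear program, and its proposers suggest tuning it by computing the whole solution path. We determine the worst-case length of this path under the two Gaussian perturbation schemes that they compare. For independent perturbations on a square image of $p$ pixels, and every sufficiently large $s\le p$, we construct a single neuron whose saliency map has at most $s$ jumps. Given a sufficiently large multiple of $s\log^2p$ model evaluations, its path has $2^{\Omega(s)}$ kinks above twice the noise level, with high probability. The example does not design the constraint matrix, and it survives sampling noise. For worst-case data, deciding whether a given jump appears anywhere in a given tuning interval is NP-hard. Under the correlated Laplacian scheme, every path has fewer than $2p$ kinks, and at most $3s$ above twice the noise level when the saliency map has at most $s$ jumps.

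## 1 INTRODUCTION

A saliency map summarizes which pixels drive the prediction of a black-box model. Model evaluations are costly, so estimates of such maps are regularized, and the analyst has to choose the amount of regularization.

Luo et al. (2021) estimate the linearly estimated gradient (LEG) by a total-variation version of the Dantzig selector of Candès & Tao (2007), called LEG-TV. One of the advantages they list is that the parametric simplex method quickly produces the solutions for all values of the tuning parameter. They also propose, on statistical grounds, replacing independent perturbations by correlated ones. We ask how far the computational claim can be turned into a guarantee.

Parametric linear programs can have exponentially many kinks (Murty, 1980; Goldfarb, 1983). So can the paths of support vector machines (Gärtner et al., 2012) and of the Lasso (Mairal & Yu, 2012). Black (2024) obtains exponential behavior for every choice of the auxiliary objective in the shadow simplex method, and Disser & Skutella (2015) show that simplex trajectories can encode NP-hard problems. All of these constructions choose the matrix of the problem. In LEG-TV, the matrix is fixed by the grid and the perturbation scheme.

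Other work points toward short paths. The one-dimensional weighted fused lasso has a path of at most quadratic length (Bento et al., 2018). Pang et al. (2017) report pivot counts roughly linear in the sparsity for Dantzig-type programs. Li & Singer (2018) prove that a little random noise in the design makes the Lasso path polynomial. One might expect random perturbations to protect LEG-TV in the same way. However, LEG-TV uses the population covariance, so the randomness enters only its right-hand side.

This paper proves three results.

- With independent perturbations, a saliency map with at most $s$ jumps can produce $2^{\Omega(s)}$ kinks with high probability, once $n\ge Cs\log^2p$ evaluations are made.
- For the same program with worst-case data, it is NP-hard to decide whether two given neighboring pixels are ever separated within a given tuning interval.
- With the correlated scheme of Luo et al., the number of kinks is at most linear and the path can be computed in polynomial time.

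Section 2 defines the path and Section 3 states the theorems. Section 4 describes the examples behind the lower bounds. The Appendix contains the proofs.

### 1.1 NOTATION

Images are vectors indexed by a square grid with $p$ pixels and edge set $\mathcal E$, so $|\mathcal E|<2p$. The differencing matrix is $D$, its pseudo-inverse is $D^+$, and $\Delta=D^TD$ is the Laplacian. We write $\|v\|_*=\|D^{+T}v\|_\infty$ and $a_+=\max(a,0)$. The number of jumps of $v$ is $\|Dv\|_0$. The standard normal distribution function is $\Phi$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

## 2 THE SOLUTION PATH OF LEG-TV

Let $f:\mathbb R^p\to[0,1]$ be a model and $X_0$ an input. For independent $Z,Z_1,\dots,Z_n\sim N(0,\Sigma)$, the LEG and its empirical version are

$$\gamma=\Sigma^{-1}\mathbb E[(f(X_0+Z)-f(X_0))Z],\qquad \hat\gamma=\Sigma^{-1}\frac1n\sum_{i=1}^n(f(X_0+Z_i)-f(X_0))Z_i.$$

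The *independent scheme* has $\Sigma=\sigma^2I$. The *Laplacian scheme*, proposed by Luo et al., has $\Sigma=\sigma^2(\Delta+11^T/p)$.

**Definition 1** (Solution path). *The LEG-TV solutions at $L\ge0$ are the minimizers in*

$$V(L)=\min_g\{\|Dg\|_1:\ \|\Sigma(\hat\gamma-g)\|_*\le L\}.\tag{1}$$

*A solution path selects a solution for each $L$. A kink is a value $L>0$ at which $V$ changes slope. The noise level is $L_*=\|\Sigma(\hat\gamma-\gamma)\|_*$.*

The true LEG is feasible exactly when $L\ge L_*$. The function $V$ is convex, nonincreasing and piecewise linear. A parametric simplex method must pivot at every kink, however it breaks ties. Conversely, convexity shows that linear interpolation of solutions between consecutive kinks gives a continuous solution path.

Since $D^{+T}=D\Delta^+$, both schemes have local formulations. Take $\sigma=1$ and write $\hat y$ for the data $\hat\gamma$. Under the Laplacian scheme, (1) is

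$$\min_g\{\|Dg\|_1:\ \|D(\hat y-g)\|_\infty\le L\}.\tag{2}$$

Under the independent scheme, put $h=\Delta^+(\hat y-g)$. Then $g=\hat y-\Delta h$ up to a constant, and (1) is

$$\min_h\{J(h):\ \|Dh\|_\infty\le L\},\qquad J(h)=\|D\hat y-D\Delta h\|_1.\tag{3}$$

## 3 THEORETICAL ANALYSIS

### 3.1 INDEPENDENT PERTURBATIONS

**Theorem 1.** *There are absolute constants $c,C,C_1>0$ with the following property. Let $0<\delta<1/2$, $C\le s\le p$ and $n\ge Cs\log p\,\log(p/\delta)$, and put*

$$\ell_n=\sigma\sqrt{\log p\,\log(p/\delta)/n}.$$

*There are a unit vector $\theta$ with $\|D\theta\|_0\le s$ and an edge $e$ such that, for the model*

$$f(X)=\Phi\big(\theta^T(X-X_0)/\sigma\big)$$

*under the independent scheme, $\gamma$ is proportional to $\theta$ and the following hold with probability at least $1-\delta$.*

1. *We have $2L_*<C_1\ell_n$, and $V$ has at least $2^{cs}$ kinks in $[C_1\ell_n,2C_1\ell_n]$.*
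2. *On this interval, every continuous solution path alternates at least $2^{cs}$ times between $(Dg)_e=0$ and $|(Dg)_e|\ge\ell_n/\sigma^2$.*

The proof finds images on which (3) iterates a folding map, with $L$ as the starting point. Noise perturbs every iteration, but the folds overlap with a fixed margin, so their number still grows exponentially.

We note two consequences.

1. Program (1) has a standard form with $O(p)$ variables, and hence at most $2^{O(p)}$ bases. Taking $s=p$ shows that the worst-case number of kinks is $2^{\Theta(p)}$.
2. A piecewise affine approximation that tracks $(Dg)_e$ along a continuous solution path to within $\ell_n/(3\sigma^2)$ also needs $2^{\Omega(s)}$ pieces. This includes interpolation from a grid of warm-started solutions.

One could try to answer a question about the path without listing it. That is also hard.

**Theorem 2.** *Let $\Sigma=I$. Given a square grid, rational data $\hat\gamma$, an edge $e$ and an interval with rational endpoints, it is NP-hard to distinguish the following cases.*

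- *For every $L$ in the interval, every solution has $(Dg)_e=0$.*
- *For some $L$ in the interval, every solution has $(Dg)_e\ne0$.*

### 3.2 THE LAPLACIAN SCHEME

**Theorem 3.** *Under the Laplacian scheme, $V$ has at most $|\mathcal E|$ kinks for every $\hat\gamma$. If $\|D\gamma\|_0\le s$, at most $3s$ of them lie in $(2L_*,\infty)$. Over pairs $(\gamma,\hat\gamma)$, both bounds are sharp up to constant factors. For rational inputs, a solution path can be computed, and the cases of Theorem 2 distinguished, in polynomial time.*

The reason is that $V$ has integer slopes in (2). By Gaussian integration by parts, the model of Theorem 1 has LEG proportional to $\theta$ under either scheme. For this one model, changing the scheme therefore reduces the number of kinks above twice the noise level from $2^{\Omega(s)}$ to at most $3s$.

## 4 EXAMPLES

### 4.1 IMAGES THAT ENCODE NETWORKS

A strong checkerboard in the data pushes $h$ against all its constraints in (3), leaving only an additive constant free. If neighboring checkerboards are mirror images, their constants can move separately. The data along the seams then determine how these constants interact.

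Tile the plane by $10\times10$ *blocks*, indexed by $B\in\mathbb Z^2$, and write $|B|$ for the maximum norm. A block is even ($\pi_B=1$) or odd ($\pi_B=-1$) according to its coordinate sum. Two adjacent blocks meet at a *side*, and four blocks meet at a *junction*. Let $L_0$ be a large absolute integer.

**Definition 2** (Network). *A network of radius $r$ has a set of active blocks, all with $|B|\le r-2$. The other blocks with $|B|\le r$ form the ground, which must be connected through sides. Each side or junction touching an active block may carry one element. For block values $x$ and an offset $|a|\le2L_0$, the elements have the following costs.*

- *On a side $BB'$, with $d=x_B-x_{B'}$, a **pull** costs $4d$, a **stop** costs $4(d+a)_+$, and a **tie** costs $2|d+a|+2|d+a|$.*
- *On a junction, with its blocks labeled $1,2,3,4$ in any cyclic order, a **lever** costs $2\big(3(x_1-x_2)+x_3-x_4+a\big)_+$.*

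Appendix A.1 turns a network and a contrast $M\ge300L_0$ into an image $y$ supported on a square of $O(r^2)$ pixels. Replacing $y$ by data $\hat y$ shifts each occurrence of an offset by at most $8\|\hat y-y\|_*$. The two halves of a tie may receive different shifts. Let $P(x)$ be the total cost with these shifted offsets. It is convex and invariant under adding a constant to $x$.

Define the *ground levels* as $t_B=L_0/2$ on even blocks and $t_B=L_0/2-L$ on odd blocks.

**Assumption 1.** *There is a vector $x^*$, equal to $t$ on the ground and at most $4$ in absolute value on active blocks, with a subgradient $\phi\in\partial P(x^*)$ that vanishes on active blocks and satisfies $\|\phi\|_1\le1/8$.*

**Proposition 1.** *Let $L\in[L_0,L_0+1]$ and $\|\hat y-y\|_*\le1$, and suppose Assumption 1 holds. On the blocks $|B|\le r$, every minimizer of (3) equals $\frac L2\chi+x$ up to a constant. Here $\chi$ is a fixed sign pattern, $x$ is constant on each block, and $x$ minimizes $P$ subject to $x=t$ on the ground. Each stop has an associated edge on which $|Dg|=2|d+a|$, with the shifted offset $a$.*

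### 4.2 A FOLDING NETWORK

A *wire* is a tree of active blocks joined by ties of offset zero. In the array below, equal letters form wires and dots are ground. The constant $K$ is chosen in Appendix A.3.

$$\begin{array}{ccccc|cc|cc|c|cc}
\cdot&\cdot&\cdots&\cdot&m_0&\cdot&m_1&\cdot&m_2&\cdots&\cdot&m_N\\
m_0&m_0&\cdots&m_0&m_0&m_1&m_1&m_2&m_2&\cdots&m_N&m_N\\
b_{-K}&b_{1-K}&\cdots&b_{-1}&b_0&b_0&b_1&b_1&b_2&\cdots&b_{N-1}&b_N
\end{array}$$

Place the array so that the ground blocks between consecutive $m_i$ are even, and add these elements:

- the pull $4(b_{-K}-m_0)$ in the first column;
- the *lower lever* $2(2m_{j_+}+b_j-3b_{j-1})_+$ where $b_{j-1}$ and $b_j$ meet the middle row, for $-K<j\le N$;
- the stop $4(m_{i-1}-m_i-1)_+$ in the middle row, for $1\le i\le N$;
- the *upper lever* $2\big(3(x_B-L_0/2)-2m_{i-1}-m_i-1\big)_+$ just above that stop, where $B$ is the ground block at the junction;
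- a tie from $m_0$ to an odd ground block, with zero cost at $m_0=x_B+L_0/2$;
- a tie from $b_N$ to an even ground block, with zero cost at $b_N=x_B-L_0/2$.

To fit the array into radius $O(\sqrt N)$, bend it after every $\lceil\sqrt N\rceil$ stages. Stretch the wires $m_i,b_i$ around concentric U-turns of bounded length, and continue with the array rotated by $180^\circ$. Shift by one column if parity requires it, and leave rows of ground between strips. The ground remains connected.

The lower row presses each $m_i$ downward with a geometrically decreasing force. Without noise, the minimizer satisfies

$$m_0=L_0-L,\qquad m_i=T(m_{i-1}),\qquad T(z)=\max(z,-2z)-1.$$

The map $T$ preserves $[-1,1]$, and direct calculation gives

$$T^4(-\tfrac34)=-1,\quad T^4(-\tfrac12)=0,\quad T^4(-\tfrac38)=-1,\quad T^4(-\tfrac14)=1.\tag{4}$$

So $T^4$ covers $[-\frac34,-\frac14]$ three times, with margin $\frac14$.

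Repeated folding is a familiar source of exponentially many linear pieces (Ben-Tal & Nemirovski, 2001; Telgarsky, 2016). Encoding general linear programs in a structured one also has precedents, such as Průša & Werner (2015). The work here lies in realizing these ideas inside the fixed program (3), with noise that does not have to shrink as $N$ grows.

## 5 DISCUSSION

The suggestion to compute the whole LEG-TV path has a worst-case guarantee under the Laplacian scheme. Under independent perturbations no polynomial bound on the path length is possible, even with a smooth model, a sparse saliency map and a tuning parameter above the noise level.

The lower bounds are asymptotic, and the constant $c$ is small. They make no claim about natural images or $28\times28$ grids, and any single value of $L$ remains solvable in polynomial time. Theorem 2 is proved only for exact worst-case data. It remains open which other covariance matrices give short paths.

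## A APPENDIX

### A.1 CONSTRUCTION OF THE IMAGE

Let $k=C_0r$ for a large absolute integer $C_0$. Call $|B|\le r$ the *core*, $r<|B|\le k$ the *buffer*, and $|B|>k$ the *outer zone*. On every side between two ground blocks or two outer blocks, add the pull $4(x_{\rm odd}-x_{\rm even})$. We call these pulls *welds* and do not include them in $P$. Sides and junctions with no element are *idle*.

We define a pattern $M\chi+y'$ on the plane. The image $y$ equals this pattern on the box $\Omega=\{|B|\le2k\}$, placed inside the grid, and is zero elsewhere. Set

$$\chi(i,j)=(-1)^{i+\lfloor i/10\rfloor+j+\lfloor j/10\rfloor}.$$

An edge is *inner* if it lies within a block, and is a *seam* otherwise. Let $\deg v$ count the inner edges at $v$. The sign $\chi$ alternates across inner edges, while both $\chi$ and $\deg$ agree across seams. Since $\Delta\chi=2\chi\deg$,

$$D(\chi\deg)=D\Delta\chi=0\quad\text{on seams}.\tag{5}$$

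A side has ten seams. Its first and last belong to the four-cycles at junctions. Each of the other eight shares no pixel with any other seam. We can therefore choose $y'$ separately on these *isolated seams* and on each four-cycle, and we set $y'=0$ elsewhere. Put $H=100L_0$. The costs below are computed for $h=\frac L2\chi+x$ with $x$ constant on blocks, up to terms independent of $x$.

**Sides.** On an isolated seam $uv$ with $u\in B$ and $v\in B'$,

$$g_v-g_u=\hat y_v-\hat y_u+2d,\qquad d=x_B-x_{B'}.$$

Choosing $y'_v=-y'_u=\pm H/2$ *orders* the seam and gives cost $\pm2d$. Choosing $y'_v=-y'_u=a$ makes it a *hinge*, with cost $2|d+a|$.

The two middle seams realize the element of the side. Opposite orders give an idle side, and equal orders give a pull. One order and one hinge give a stop, whose associated edge is the hinge. Two hinges give a tie.

**Junctions.** The four pixels have a common sign $\tau=\chi$. Set $\tau y'=(H,0,-H,0)$ for an idle junction and $\tau y'=(H,H+a,-H,0)$ for a lever. The four-cycle then costs $2\tau(g_1-g_3)$, plus $2(\tau(g_2-g_1))_+$ in the second case. As $(\Delta x)_i=2x_i-x_{i-1}-x_{i+1}$, these two terms are

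$$-4\tau(x_1-x_3)\qquad\text{and}\qquad2\big(\tau[3(x_1-x_2)+x_3-x_4]+a\big)_+.$$

When $\tau=-1$, first swap the labels $1\leftrightarrow2$ and $3\leftrightarrow4$. This negates the bracket and produces the desired lever.

To cancel the linear term, use the three isolated seams nearest the junction on each side $(i,j)\in\{(1,2),(2,3),(1,4),(4,3)\}$. Order the nearest so that $\tau g$ is larger in block $i$, and order the other two oppositely. Each side contributes $2\tau(x_i-x_j)$, and the four contributions sum to $4\tau(x_1-x_3)$.

**Validity of the signs.** We have $\|DD^Tv\|_\infty\le8\|v\|_\infty$. Hence $\|D\Delta h\|_\infty\le8L$ for feasible $h$, and $\|D(\hat y-y)\|_\infty\le8\|\hat y-y\|_*$. The second inequality gives the stated bound on the offset shifts. Every edge meeting $\Omega$, other than a hinge, has $|Dy|\ge98L_0$. Under the hypotheses of Proposition 1, $Dg$ therefore has the sign of $Dy$ on these edges for *every* feasible $h$.

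### A.2 PROOF OF PROPOSITION 1

Write $h=\frac L2\chi+\xi$ on $\Omega$. Feasibility requires $|D\xi|\le L$ on seams, and

$$0\le\chi_u(\xi_v-\xi_u)\le2L\quad\text{on inner edges }uv.\tag{6}$$

Let $x_B$ be the mean of $\xi$ over the central $8\times8$ square of $B$, and put $\zeta=\xi-x$. Let $\mathrm{TV}_B$ be the sum of $|D\xi|$ over the inner edges of $B$. A middle seam of a weld has *gap* $L-(\xi_{\rm even}-\xi_{\rm odd})\ge0$.

For a set $\mathcal S$ of blocks, let $\Gamma(\mathcal S)$ be the sum of their $\mathrm{TV}_B$ and of all gaps between them. If $\mathcal S$ is connected by welds, summing along a path shows that

$$\xi-\tfrac L2\pi\ \text{ has oscillation at most }\Gamma(\mathcal S)\text{ on }\mathcal S.\tag{7}$$

Call $\omega\in[-1,1]^{\mathcal E}$ *admissible* if it equals $\operatorname{sign}(Dy)$ on all non-hinge edges. In particular it vanishes on edges not meeting $\Omega$. Let $S$ be the set of seams other than the middle seams of welds, and put

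$$\beta=D^T(\omega1_{\rm seams}),\qquad\psi=D^T(1_SD\beta).$$

Away from the rim of $\Omega$, we have $D^T\omega=\chi\deg+\beta$. By (5) and (6), the terms of $-\langle DD^T\omega,D\xi\rangle$ there fall into three groups.

(a) Each middle seam of a weld gives $2\,\mathrm{gap}-2L$.

(b) The seams in $S$ give the terms $-(D\beta)_e(Dx)_e$. These are the linear costs computed in A.1. They cancel within each idle middle pair, and within each idle junction together with its twelve ordered seams.

(c) The inner edges and the remaining terms $-(D\beta)_e(D\zeta)_e$, $e\in S$, give for each block

$$F_B^\omega(\xi)=\sum_{uv\subset B}\big[\deg u+\deg v+\chi_u(\beta_u-\beta_v)\big]|\xi_u-\xi_v|-\sum_{v\in B}\psi_v\zeta_v.$$

Let $P^\omega$ be the affine function obtained from $P$ by replacing the absolute value at each hinge with multiplication by $\omega_e$. Then $P=\max_\omega P^\omega$. If a feasible $h$ is varied only on $|B|\le2k-2$, the grouping gives the exact formula

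$$J(h)=\text{const}+\max_\omega\Big\{P^\omega(x)+\sum_{|B|<2k}F_B^\omega(\xi)\Big\}+2\sum\mathrm{gap}.\tag{8}$$

Outside the core, $F_B^\omega$ does not depend on $\omega$.

**Lemma 1.** *Let $|B|<2k$ and let $\omega$ be admissible. On the cone defined by the lower inequalities in (6), $F_B^\omega$ is linear and satisfies $F_B^\omega\ge\frac14\mathrm{TV}_B$.*

*Proof.* The signs of the differences are fixed on the cone, which gives linearity.

Regard $\psi_v$ as a load at $v$. The identity $q\zeta_v=q\zeta_u+q(\xi_v-\xi_u)$ moves a load $q$ from $v$ to its neighbor $u$. It changes the coefficient of $|\xi_u-\xi_v|$ in $F_B^\omega$ by $\chi_vq$. A load spread uniformly over the central square pairs to zero with $\zeta$. It suffices to reach such a load while keeping every coefficient at least $1/4$.

On the central square, $\beta=\psi=0$. At border pixels other than corners, $|\beta|\le1$ and $|\psi|\le2$. At a junction, for some $\mu\in[0,2]$,

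$$\tau\beta=(2-\mu,\ \mu,\ -2,\ 0),\qquad\tau\psi=(4-3\mu,\ 3\mu,\ -4-\mu,\ \mu).$$

Move half the load of each corner $v$ to each of its neighbors $u$ in $B$. The coefficient of $uv$ becomes

$$5+\tau(\beta_v+\psi_v/2)-\tau\beta_u.$$

For labels $1,2,4$, this is at least $5-1-1=3$. For label $3$, the order of the nearest isolated seams gives $\tau\beta_u=-1$, so it is at least $5-5+1=1$. The other edges along the border have coefficient at least $6-2=4$.

The loads now have size at most $5$ next to corners and at most $2$ elsewhere on the border. Move each one step inward. The edges used keep coefficient at least $7-1-5=1$.

Consider the loads that came from the left and right borders. Spread them uniformly along their rows of the central square, which moves at most $5$ across any horizontal edge. The row totals have size at most $10$ in the first and last rows, and at most $4$ in the others. Now equalize each column. The amount moved between rows $j$ and $j+1$ is at most

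$$\frac18\Big[\Big(1-\frac j8\Big)(4j+6)+\frac j8\big(4(8-j)+6\big)\Big]=\frac{j(8-j)+6}{8}\le\frac{11}4.$$

Treat the loads from the top and bottom borders in the same way, with rows and columns exchanged. Each central edge keeps coefficient at least $8-5-11/4=1/4$. ∎

Now let $h$ minimize (3). We first find a ring on which $h$ is well behaved, and then compare $h$ with a competitor inside that ring.

**Step 1: a ring with small oscillation.** Take the admissible $\omega$ that vanishes on hinges, and let $\Lambda(h)=\langle DD^T\omega,Dh\rangle$. Then

$$J(h)\ge\langle\omega,D\hat y\rangle-\Lambda(h).$$

Let $h^0=(\chi+\pi)/2$ on $\Omega$ and $h^0=0$ elsewhere, so that $\|Dh^0\|_\infty\le1$. The vector

$$h^1=\Delta^+(\hat y-y)+(L-1)h^0$$

is feasible. Its image is $g^1=y-(L-1)\Delta h^0$ up to a constant. Among edges with $\omega_e=0$, the vector $Dg^1$ is supported on the $O(r^2)$ hinges and on $O(k)$ edges near the rim, and it is $O(L)$ there. Thus

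$$J(h^1)\le\langle\omega,D\hat y\rangle-\Lambda(h^1)+CL(r^2+k).$$

The vector $DD^T\omega$ is bounded by $8$ and has $O(k^2)$ nonzero entries. Also $\|D(h^1-Lh^0)\|_\infty\le2$. Since $J(h)\le J(h^1)$, we obtain

$$\Lambda(Lh^0)-\Lambda(h)\le C(k^2+Lr^2+Lk).$$

Apply the grouping (a)–(c) to the left side. Feasibility makes each individual term $O(L)$, so discarding the terms in or next to the core and the ring $|B|=2k$ costs $O(L(r^2+k))$. The remaining terms of type (b) cancel. For $Lh^0$, all gaps and all $F_B^\omega$ vanish. Lemma 1 now gives

$$\Gamma(\{k<|B|<2k\})\le C(k^2+Lr^2+Lk).$$

Hence some ring $|B|=j$ with $k<j<2k$ satisfies

$$\Gamma\le C(k+Lr^2/k+L)\le\rho,\qquad\rho=L(k-r)/2.$$

The constant $C$ does not depend on $L_0$, $C_0$ or $M$, so the last inequality holds once $L_0$ and $C_0$ are large. By (7), we may add a constant to $h$ so that $|\xi-\frac L2\pi|\le\rho$ on this ring.

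**Step 2: a competitor.** Define $\xi'$ as follows.

- On the core, put $\xi'=x^*$.
- On a buffer block, clip $\xi$ to $[-\rho_B,\rho_B]$, where $\rho_B=L(|B|-r-1)/2$.
- On an outer block with $|B|\le j$, clip $\xi$ to $\frac L2\pi_B+[-\rho,\rho]$.

Let $h'=\frac L2\chi+\xi'$ on these blocks and $h'=h$ elsewhere. The ring $|B|=j$ is unchanged.

We check that $h'$ is feasible. Clipping is monotone and $1$-Lipschitz, so it preserves (6). The clipping endpoints of adjacent blocks differ by at most $L$, so clipping also preserves the seam constraints. On the ring $|B|=r+1$ we have $\xi'=0$. Finally, $|x^*|\le L$, and adjacent values of $x^*$ differ by at most $L$.

Outside the core, clipping increases no gap. On each such block, $\xi-\xi'$ is a nondecreasing function of $\xi$, so it lies in the cone of Lemma 1. Therefore $F_B^\omega(\xi')\le F_B^\omega(\xi)$. On the core, all gaps and all $F_B^\omega$ vanish for $\xi'$.

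Use (8), choosing for $h$ an $\omega$ that attains $P(x)$. This gives

$$0\ge J(h)-J(h')\ge P(x)-P(x^*)+\tfrac14\Gamma(\text{core}).$$

Translation invariance makes the entries of $\phi$ sum to zero. By (7) applied to the ground,

$$P(x)-P(x^*)\ge\langle\phi,x-t\rangle\ge-\tfrac18\Gamma(\text{core}).$$

It follows that $\Gamma(\text{core})=0$ and $P(x)=P(x^*)$. So $\xi$ is constant on each core block and equals $t$ on the ground, up to a common constant. Since $\phi$ vanishes on active blocks, $P(x^*)$ is the constrained minimum. The claim about stops follows from A.1. ∎

### A.3 PROOF OF THEOREM 1

Use the network of Section 4.2 with $N=4q+2$. Suppose for now that $\|\hat y-y\|_*\le\varepsilon$, where $\varepsilon$ is a small absolute constant.

**Slopes.** Fix the ground at $t$. Assign a slope $\lambda_j\in[0,2]$ to each lower lever, $\nu_i\in[0,2]$ to each upper lever, $\alpha_i\in[0,4]$ to each stop, and a slope in $[-4,4]$ to each tie. Call the assignment *stationary* if the resulting gradient vanishes on active blocks.

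Summing stationarity over the wire $b_{j-1}$ gives $\lambda_{j-1}=3\lambda_j$, where $\lambda_{-K}=4$ is the pull. Hence $\lambda_j=4\cdot3^{-K-j}$. Summing over the wire $m_i$ gives

$$\alpha_i+\nu_i=2\lambda_i+\alpha_{i+1}-2\nu_{i+1}\quad(1\le i\le N),\qquad\alpha_{N+1}=\nu_{N+1}=0.$$

Backward induction yields

$$0<\alpha_i+\nu_i<3\lambda_i.\tag{9}$$

In the first $K$ columns, the pull and the levers cancel on every block. All other contributions of non-tie elements have total absolute value $O(3^{-K})$, by (9). The ties form a forest with at most one ground block in each tree. Their slopes are therefore determined by the other slopes and are $O(3^{-K})$.

Fix an absolute $K$ so large that every stationary assignment has lever slopes below $2$, stop and tie slopes below $4$ in absolute value, and a gradient of $\ell_1$ norm at most $1/8$ on the ground. Solving the equations with all $\nu_i=0$ shows that a stationary assignment exists. Thus $P$ is bounded below when the ground is fixed. Being convex and piecewise linear, it attains its minimum.

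**Minimizers.** At any minimizer, some stationary assignment consists of subgradients of the elements. Each tie then lies between its two shifted kinks, so every wire is constant up to $O(\varepsilon)$. Every stop and lever has a nonpositive argument, and the argument is exactly zero when the slope is positive.

Read each wire at a fixed block. Using (9), we obtain

$$m_0=L_0-L+O(\varepsilon),\qquad m_i=T(m_{i-1})+O(\varepsilon),\tag{10}$$

$$b_N=O(\varepsilon),\qquad b_{j-1}=\tfrac13(2m_{j_+}+b_j)+O(\varepsilon).$$

The constants do not depend on $N$. If the errors in (10) are at most $\varepsilon'$, with $\varepsilon'$ small, induction gives $-1-\varepsilon'\le m_i\le1+3\varepsilon'$. The recursion for $b$ is a contraction, so all active values are at most $2$ in absolute value. Assumption 1 holds, and Proposition 1 shows that (10) holds for every solution of (3) with $L\in[L_0,L_0+1]$.

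**Oscillation.** Along a continuous solution path, each $m_i$ is continuous in $L$, because $h=\Delta^+(\hat y-g)$ up to a constant. Say that $m_i$ *crosses* on an interval if its endpoint values are $-\frac34$ and $-\frac14$, in either order. By (10), $m_0$ crosses on some interval.

If $m_i$ crosses, it takes the four arguments in (4) in order or in reverse order. For small $\varepsilon$, the values of $m_{i+4}$ at these points are within $\frac18$ of $-1,0,-1,1$. So $m_{i+4}$ crosses on three disjoint subintervals. By induction, $m_{4q}$ crosses on $3^q$ disjoint intervals.

Let $e$ be the edge of the last stop. At one endpoint of each interval, $m_{N-1}=\frac12+O(\varepsilon)$. The last upper lever then has a negative argument, so $\nu_N=0$. By (9), $\alpha_N>0$, and hence $(Dg)_e=0$. At the other endpoint, $m_{N-1}=-\frac12+O(\varepsilon)$, and $|(Dg)_e|=3+O(\varepsilon)\ge2$.

This gives at least $\lfloor3^q/2\rfloor$ alternations. An affine function cannot vanish at two points and be nonzero between them. Applying this to the path obtained by interpolation shows that $V$ has at least $\lfloor3^q/2\rfloor-1$ kinks in $[L_0,L_0+1]$.

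**Sampling.** The box $\Omega$ has $O(N)$ pixels. Choose $N\ge cs$ so that it has at most $s/4$ pixels. It then fits in the grid, and $\|Dy\|_0\le s$. Put $\theta=y/\|y\|_2$. Gaussian integration by parts gives $\gamma=\theta/(2\sqrt\pi\,\sigma)$.

On the square grid, every column of $D^+$ has Euclidean norm at most $C\sqrt{\log p}$ (Hütter & Rigollet, 2016, Proposition 4). Since $|f-f(X_0)|\le1$, each coordinate of $D^{+T}\Sigma(\hat\gamma-\gamma)$ is an average of $n$ independent centered variables with sub-Gaussian norm at most $C\sigma\sqrt{\log p}$. A union bound gives $L_*\le C_2\ell_n$ with probability at least $1-\delta$, for an absolute $C_2\ge1$ and every $\theta$.

Let $\kappa=2\sqrt\pi\,\sigma\|y\|_2$ and $\hat y=\kappa\hat\gamma$. Program (1) at parameter $L$ becomes program (3) at parameter $\kappa L/\sigma^2$, and $\|\hat y-y\|_*=\kappa L_*/\sigma^2$. Choose the contrast $M$ so that

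$$\kappa C_2\ell_n/\sigma^2=\varepsilon.$$

The lower bound on $n$ makes this possible, because $\|y\|_2\le C\sqrt s$ at $M=300L_0$, and $\|y\|_2$ is continuous and unbounded in $M$.

The interval $[L_0,L_0+1]$ corresponds to a subinterval of $[C_1\ell_n,2C_1\ell_n]$, where $C_1=L_0C_2/\varepsilon>2C_2$. A jump of size $2$ corresponds to a jump of size $2/\kappa\ge\ell_n/\sigma^2$. ∎

### A.4 PROOF OF THEOREM 2

We reduce from 3-SAT. Take $\hat y=y$ and $M=300L_0$, so that all offsets are exact. The interval is $[L_0,L_0+1]$.

**A program that visits every assignment.** Put $z_0=L_0-L$, $z_i=T^4(z_{i-1})$ and $u_i=z_i+7/16$. Give the two literals of variable $i$ the values $\pm u_i$, and define

$$\mathrm{out}=\Big(\min_{\text{clauses}}\ \max_{\text{literals in the clause}}\ \text{value}\Big)_+.$$

If $\mathrm{out}>0$, the signs of the $u_i$ give a satisfying assignment. Conversely, by (4), each of the intervals $[-\frac34,-\frac12]$ and $[-\frac38,-\frac14]$ has an image under $T^4$ containing both. Taking successive preimages shows that every sign pattern occurs for some $L$, with all $|u_i|\ge1/16$. Thus the output is positive for some $L$ exactly when the formula is satisfiable.

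Write this computation as $m_0=L_0-L$ followed by polynomially many gates $m_i=G_i(m_0,\dots,m_{i-1})$, $1\le i\le N$. Each $G_i$ is a maximum of at most two terms $c'm_j+a$, with $c'\in\{0,\pm1,-2\}$ and $|a|\le1$. All gate values lie in $[-2,2]$.

These values are the unique minimizer of $\sum_{i\ge1}9^{-i}m_i$ subject to $m_i\ge G_i$. To see this, take a feasible point with slacks $\eta_i\ge0$ and deviations $e_i$ from the gate values. We have $|e_i-\eta_i|\le2\max_{j<i}|e_j|$. Induction gives $|e_i-\eta_i|\le\sum_{j<i}2^{i-j}\eta_j$, and so

$$\sum_i9^{-i}e_i\ge\tfrac57\sum_i9^{-i}\eta_i.$$

**Reduction to one kind of equation.** Introduce a variable $o=0$. Equations of the form

$$3u=2v+w\tag{11}$$

with one variable equal to $o$ give multiplication by $-2$, $\frac13$ and $\frac32$, and hence by $-1$. Two such equations give $b_{i-1}=(8m_i+b_i)/9$. With $b_N=o$, we get $b_0=8\sum_i9^{-i}m_i$.

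We have therefore expressed the program as the minimization of $b_0-o$ under equations (11) and inequalities $u\ge v+a$. All variables lie in $[-4,4]$ at the optimum.

**Drawing the constraints.** Represent variables by wires and inequalities by stops. For (11), use a $2\times3$ array of blocks. Its top row belongs to the wire $v$, and its bottom row is $u,w,u'$, where $u'$ is a new block. Let $d_1,d_2,d_3$ be the bottom-minus-top differences, and put $A=d_2-3d_1$ and $A'=3d_3-d_2$. Two levers and two pulls give the cost

$$2A_++2A'_++4d_1-4d_3=\big(2A_+-\tfrac43A\big)+\big(2A'_+-\tfrac43A'\big).$$

This is at least $\frac23(|A|+|A'|)$. When the top row is constant, it vanishes exactly when (11) holds and $u'=u$.

Place these constraints in a row and connect them by horizontal and vertical wires, using polynomial area and allowing crossings. Replace a crossing of $u$ and $v$ by

$$3w=2u+v,\qquad3w=2u+v',\qquad3w=2u'+v',$$

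with a new variable $w$. These equations force $u'=u$ and $v'=v$, and $w$ lies between $u$ and $v$. They have a planar drawing of constant size. Put the three constraints around $w$, with $u$ between the first two and $v'$ between the last two. The wires leave in the required cyclic order $v,u,v',u'$. This is a linear analogue of the usual crossover for planar circuits (Goldschlager, 1977).

Tie $o$ to an even ground block and $m_0$ to an odd one, with offsets giving $o=0$ and $m_0=L_0-L$. Bring the wires $o$ and $b_0$ next to each other at the edge of the drawing. The total cost $Q$ is nonnegative and vanishes exactly when all constraints hold.

**Adding the objective.** Attach the first $K$ columns of the array in Section 4.2, with their pull and $K$ lower levers, and with $o$ in place of $m_0$. Let $d_0,\dots,d_K$ be the bottom-minus-top differences, so that $d_K=b_0-o$. With $A_j=d_j-3d_{j-1}$,

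$$4d_0+\sum_{j=1}^K2(A_j)_+=4\cdot3^{-K}(b_0-o)+\sum_{j=1}^K\big[2(A_j)_+-4\cdot3^{-j}A_j\big].$$

Each bracket is nonnegative. The brackets and the new ties can all be made zero, with the new values lying between $o$ and $b_0$. Declare all unused blocks in a bounding rectangle active, with no elements and with value zero in $x^*$, and prolong the two input wires to its border. The ground is then connected.

The linear program $\min\{b_0-o:Q=0\}$ has polynomial size and bounded integer constraint coefficients. Only its right-hand side depends on $L$. By Cramer's rule, it has optimal multipliers of size at most $2^{\rm poly}$, uniformly in $L$. Prolonging an input wire only repeats one multiplier.

Choose $K$ polynomially large, so that these multipliers times $4\cdot3^{-K}$ are below $1/16$ in absolute value. The scaled multipliers are then valid slopes for the terms of $Q$ at the optimum. They give a subgradient of $P$ supported on the two ground blocks, which verifies Assumption 1. They are also strictly smaller than the rate, at least $2/3$, at which $Q$ penalizes violations. Hence every minimizer of $P$ with the ground fixed at $t$ solves the linear program.

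Let $e$ be the edge of the stop $\mathrm{out}\ge o$. By Proposition 1, every LEG-TV solution has $|(Dg)_e|=2\,\mathrm{out}$. The image is rational and is constructed in polynomial time. ∎

### A.5 PROOF OF THEOREM 3

Rescale $L$ so that $\sigma=1$. Let $g$ solve (2) at $L>0$. Since the program is polyhedral, the right derivative of $V$ at $L$ is the minimum of

$$\sum_{(Dg)_e\ne0}\operatorname{sign}((Dg)_e)\,(Du)_e+\sum_{(Dg)_e=0}|(Du)_e|$$

over all $u$ such that $\pm(Du)_e\le1$ whenever $\pm(D(g-\hat y))_e=L$.

We apply the standard rounding argument for network problems. Replace a minimizer $u$ by $\lfloor u+U\rfloor$, where $U$ is one uniform variable on $[0,1)$ shared by all pixels. This preserves the constraints and the expected objective. So an integer minimizer exists, and every slope of $V$ is an integer.

The constraint in (2) gives $V(L)\ge V(0)-|\mathcal E|L$. By convexity, all slopes lie in $[-|\mathcal E|,0]$. There are therefore at most $|\mathcal E|$ kinks.

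Suppose $\|D\gamma\|_0\le s$. Feasibility of $\gamma$ gives $V(L_*)\le\|D\gamma\|_1$. Summing over the jumps of $\gamma$ gives $V(L)\ge\|D\gamma\|_1-s(L+L_*)$. For $L>2L_*$, the left derivative of $V$ at $L$ is thus at least

$$\frac{V(L)-V(L_*)}{L-L_*}\ge-s\,\frac{L+L_*}{L-L_*}\ge-3s.$$

This leaves room for at most $3s$ kinks.

For sharpness, let $\hat y=\gamma$ have distinct positive values $a_1,\dots,a_q$ at pairwise nonadjacent interior pixels, and let it vanish elsewhere. The edges at these pixels give $V(L)\ge4\sum_i(a_i-L)_+$, and soft thresholding attains this bound. There are $q$ kinks and $s=4q$ jumps, and $q$ can be of order $p$.

Finally, for each $j=0,\dots,|\mathcal E|$, one linear program computes $v_j=\min_{L\ge0}\{V(L)+jL\}$. Since these $j$ include the negatives of all slopes, $V(L)=\max_j(v_j-jL)$. This gives the kinks, and solving (2) at $0$ and at each kink gives a path by interpolation. On each affine piece of $V$, the optimal pairs $(L,g)$ have an explicit linear programming description. Maximizing and minimizing $(Dg)_e$ over them, with $L$ restricted to the given interval, distinguishes the cases of Theorem 2. ∎
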